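# Learning Unions of Rectangles with False Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many queries an efficient learner needs for unions of $k$ rectangles in the grid $\{1,\ldots,n\}^2$ when an adversary may falsify counterexamples. With unlimited computation, $O(k\log n)$ queries suffice at every fixed noise rate below $1/2$. We give a polynomial time algorithm that tolerates the noise rate $1/2-\varepsilon$ with $O(\varepsilon^{-2}k^{3/2}\log^5 n)$ equivalence queries. It also learns agnostically from the same number of random examples. We then prove that the exponent $3/2$ is optimal, even with membership queries, among all learners whose guarantee has a sum-of-squares proof of degree $k^{o(1)}$. Our algorithm is such a learner. For these learners every positive noise rate forces an exponent larger than $1$, and unions of intersections of two halfplanes force the exponent $2$.

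## 1 Introduction

Unions of rectangles in the plane are among the simplest geometric relatives of DNF formulas. Unlike DNF formulas, they are known to be efficiently learnable. This paper asks what that efficiency costs when the data do not fit the concept class exactly.

In the on-line model without noise, Chen and Homer [CH] learned unions of $k$ rectangles in $\{1,\ldots,n\}^2$ in polynomial time with $O(k^3\log n)$ equivalence and membership queries, using hypotheses of $O(k^2)$ rectangles. They asked whether their query bound is optimal. Maass and Warmuth [MW] reduced it to $O(k\log n)$ by simulating Littlestone's algorithm Winnow [L]. Without noise, then, the exponent of $k$ is $1$ whether or not computation is limited.

False counterexamples were studied for a single rectangle by Auer [AU]. For unions of $k$ rectangles, the weighted majority algorithm [LW] tolerates a fraction $1/2-\varepsilon$ of false counterexamples with $O(\varepsilon^{-2}k\log n)$ queries, but it takes time $n^{O(k)}$. At such noise rates, the best polynomial time bound we can extract from earlier methods is quadratic in $k$: one treats the target as a union of $O(k^2)$ disjoint rectangles. The same gap between $k$ and $k^2$ appears in the agnostic pac-model [KSS]. Random classification noise for geometric concepts is treated in [BGMST], and proper agnostic learning of convex planar concepts in [EGR].

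Gaps between efficient and inefficient learning are known for other classes. Daniely, Linial and Shalev-Shwartz [DLS] proved one for halfspaces over 3-sparse vectors, assuming that random 3CNF formulas are hard to refute. Using the matrix prediction algorithm of Hazan, Kale and Shalev-Shwartz [HKS], they also showed that the gap is at most polylogarithmic for 2-sparse vectors. A point of the plane has two coordinates, and a union of rows and columns is a halfspace over 2-sparse vectors. One might therefore expect no polynomial gap in the plane.

We show that the exponent in the plane is neither $1$ nor $2$, as far as sum-of-squares methods are concerned. In section 3 we give a polynomial time algorithm that tolerates the noise rate $1/2-\varepsilon$ with $O(\varepsilon^{-2}k^{3/2}\log^5n)$ queries, and the rate $1/(4r)$ with $O(k^{1+1/r}\log^5n)$ queries. In section 4 we prove that for every $\delta>0$ there is a fixed noise rate below $1/2$ at which $k^{3/2-\delta}$ queries are necessary. In section 5 we prove that every positive noise rate makes $k^{1+\gamma}$ queries necessary, for some $\gamma>0$.

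The lower bounds need no unproved assumption, but they concern a restricted class of learners. A noise-tolerant learner that has not finished in time has thereby proved that no concept fits its counterexamples (compare [KL]). We require that this conclusion have a sum-of-squares proof of moderate degree, as it does for our algorithm. Barak and Moitra [BM] used the same proof system to locate the threshold for tensor completion. We do not prove a lower bound for all polynomial time learners. Proposition 4.5 reduces that statement to the pseudorandomness of one explicit distribution.

Several tools are borrowed. Our partitions are a form of the segment tree, and the case $r=2$ is essentially the partition of Overmars and Yap [OY]. The update rule is the matrix form of Winnow [TRW, W], used much as in [HKS]. The construction of pseudo-expectations is due to Grigoriev [G] and Schoenebeck [S]; see also Tulsiani [T]. Rectangles of equal area and different shapes were used by Pach and Tardos [PT] for lower bounds on $\varepsilon$-nets. Our main observation is that such rectangles behave like an expander on about $k^{3/2}$ random points, which is the same size at which two partitions suffice to describe any union of them.

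Chen and Homer viewed rectangles as a first step towards unions of intersections of halfspaces. Section 6 shows that noise separates the two classes. For unions of $k$ intersections of two halfplanes, the lower bound rises to $k^{2-\delta}$.

## 2 Preliminaries

Write $[i,j]=\{i,\ldots,j\}$. A rectangle is a product of two intervals of $[1,n]$ and may be empty. As in [CH], U-$k$-$BOX_n^2$ is the class of unions of $k$ rectangles. For a set $C$, let $f_C(p)=1$ if $p\in C$ and $f_C(p)=-1$ otherwise.

We use the equivalence and membership queries of Angluin [A]. The environment answers both kinds according to an arbitrary set $G\subseteq[1,n]^2$, which is a corrupted version of the target. The dialogue finishes when a hypothesis is accepted. A counterexample is a pair $(p,g)$ with $g=f_G(p)$ on which the hypothesis is wrong. It is *false* for a concept $C$ if $g\ne f_C(p)$.

A learner *tolerates the noise rate $\eta$ with $Q$ queries* if the following holds. In every unfinished dialogue with more than $Q$ answered queries and $T$ counterexamples, every concept in the class has more than $\eta T$ false counterexamples. Thus the learner finishes in time whenever the fraction of false counterexamples stays at most $\eta$ for some concept.

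Now fix a list $\mathcal R=(R_1,\ldots,R_k)$ of subsets of the domain. Its *ply* is the largest number of members that contain a common point. For $z\in\{0,1\}^k$, let $C_z$ be the union of the $R_i$ with $z_i=1$. Given $T$ counterexamples, let $\mathrm{err}(z)$ be the number of them that are false for $C_z$. A *certificate of degree $D$* for the rate $\eta$ is an identity
$$\mathrm{err}(z)-\eta T=c+\sum_j\sigma_j(z)^2\qquad\text{for all } z\in\{0,1\}^k,$$
where $c>0$ and the $\sigma_j$ are real polynomials of degree at most $D$.

A learner is *certified in degree $D$* for $\mathcal R$, at rate $\eta$ and with $Q$ queries, if every unfinished dialogue with more than $Q$ answered queries has such a certificate. The learner may know $\mathcal R$, and it may use arbitrary hypotheses and unlimited time. It does not have to find the certificate.

A *pseudo-expectation of degree $D$* is a linear functional $\tilde E$ on the real functions of $z$, such that $\tilde E[1]=1$ and $\tilde E[\sigma^2]\ge0$ whenever $\deg\sigma\le D$. Evaluation at a point $z$ is one example, and convex combinations of pseudo-expectations are pseudo-expectations.

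Let $\chi_p(z)\in\{0,1\}$ indicate whether $p\in C_z$. A set $S$ of points is *$(\eta,D)$-free* for $\mathcal R$ if every labeling of $S$ admits a pseudo-expectation of degree $D$ with $\tilde E[\chi_p]\ge1-\eta$ at each positive point and $\tilde E[\chi_p]\le\eta$ at each negative point.

**Proposition 2.1** *If $S$ is $(\eta,D)$-free for $\mathcal R$, then a learner certified in degree $D$ for $\mathcal R$ at rate $\eta$ needs $Q\ge|S|$ queries.*

**Proof.** The environment answers an equivalence query with a point of $S$ that has no label yet, and labels it contrary to the hypothesis. It answers a membership query with the existing label of the point, if there is one. Otherwise it labels the point negative.

Each query uses up at most one point of $S$, so $|S|$ queries can be answered in this way. All answers agree with the set $G$ of positive counterexamples. Extend the labels to all of $S$ and take the corresponding $\tilde E$. Then $\tilde E[\mathrm{err}-\eta T]\le0$, whereas a certificate would make this value at least $c>0$. □

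## 3 An Algorithm for Learning U-$k$-$BOX_n^2$ with False Counterexamples

A union of $k$ rectangles may need $\Omega(k^2)$ disjoint pieces. Far fewer pieces suffice if they may come from several partitions.

**Lemma 3.1** *For any $k$ rectangles and any $r\ge1$, there are partitions $\Pi_1,\ldots,\Pi_r$ of $[1,n]^2$, each into $O(k^{1+1/r})$ rectangular cells, such that each of the $k$ rectangles is a union of cells from $\Pi_1\cup\cdots\cup\Pi_r$.*

**Proof.** The vertical sides of the rectangles cut the $x$-axis into at most $2k+1$ elementary intervals. Let $b=\lceil(2k+1)^{1/r}\rceil$. By grouping consecutive intervals, build a tree of depth $r$ in which every node has at most $b$ children. Its root is $[1,n]$ and its leaves are the elementary intervals.

Attach all rectangles to the root. Attach a rectangle to any other node $I$ if its $x$-projection meets $I$ without containing it. A rectangle is attached to at most two nodes of each depth.

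Let $I$ be a node of depth $j-1$ with $k_I$ attached rectangles. Their horizontal sides cut the $y$-axis into at most $2k_I+1$ intervals $J$. The cells of $\Pi_j$ are the products $I'\times J$, over all such $I$ and $J$ and all children $I'$ of $I$. There are at most $2b\sum_Ik_I+2k+1\le4kb+2k+1$ of them.

Let $p$ be a point of one of the rectangles $R$. Among the non-root nodes that contain the $x$-coordinate of $p$, take the highest one $I'$ that lies inside the $x$-projection of $R$. Such a node exists, because the leaf qualifies. Then $R$ is attached to the parent of $I'$. Hence the cell $I'\times J$ that contains $p$ lies inside $R$. □

**Theorem 3.2** *There is a deterministic algorithm L-NOISY for U-$k$-$BOX_n^2$ that asks only equivalence queries. Its $t$-th hypothesis is a union of $O(t^2\log^2n)$ rectangles and is computed in time polynomial in $t$, $\log n$ and the length of a rational parameter $\beta$. For suitable $\beta$ the following hold.*

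*(a) For $0<\varepsilon\le1/2$, it tolerates the noise rate $1/2-\varepsilon$ with $O(\varepsilon^{-2}k^{3/2}\log^5n)$ queries.*

*(b) For each fixed integer $r\ge1$, it tolerates the noise rate $1/(4r)$ with $O(k^{1+1/r}\log^5n)$ queries.*

*(c) With the same rates and query bounds, it is certified in degree $2\Delta$ for every list of $k$ rectangles of ply $\Delta$.*

**Proof.** We may assume that $n=2^\ell$ with $\ell\ge1$, that $k\le n^2$, and that $\varepsilon$ is rational. A dyadic interval has the form $[i2^j+1,(i+1)2^j]$, and a dyadic rectangle is a product of two dyadic intervals. There are $N=(2n-1)^2$ dyadic rectangles, and each point lies in $s=(\ell+1)^2$ of them. Every rectangle is a disjoint union of at most $4\ell^2$ dyadic rectangles.

Let $\psi(p)\in\{0,1\}^N$ indicate the dyadic rectangles that contain $p$. Then $\Psi(p)=\psi(p)\psi(p)^{\top}/s$ is an orthogonal projection. The algorithm has a parameter $0<\beta\le1/2$. It keeps two symmetric $N\times N$ matrices $M_+$ and $M_-$, both initially zero. They define the score
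$$h(p)=\frac1{2N}\,\mathrm{tr}\big[(e^{M_+}-e^{M_-})\Psi(p)\big].$$
Stage $t\ge1$ consists of three tasks.

**Task 1: Computing the Score.** Let $U$ be the set of dyadic rectangles that contain an earlier counterexample, so that $|U|\le ts$. The matrices $M_\pm$ vanish outside $U\times U$, and hence so does $e^{M_+}-e^{M_-}$. Approximate the remaining entries of this difference within $2^{-t}$ by the Taylor series. Since $\|M_\pm\|\le t$, this takes polynomial time. The result is a score $\tilde h$ with $|\tilde h-h|\le2^{-t}$ everywhere.

**Task 2: Proposing a Hypothesis.** Ask an equivalence query for $\{p:\tilde h(p)>0\}$. The value $\tilde h(p)$ depends only on which members of $U$ contain $p$. So the hypothesis is a union of cells of a grid with $O(t\ell)$ lines in each direction.

**Task 3: Updating the Matrices.** On receiving the counterexample $(p_t,g_t)$, add $(\pm\beta g_t-\beta^2)\Psi(p_t)$ to $M_\pm$.

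Let $h_t$ and $\tilde h_t$ be the scores of $p_t$ just before the $t$-th update. The next lemma holds for any sequence of $T$ updates, whether or not they are counterexamples.

**Lemma 3.3** *Let $\Lambda$ be the largest of the eigenvalues of $M_+$ and $M_-$ after $T$ updates. Then $\Lambda\ge0$, and for every $a\ge1$ and every $u\in\mathbb R^N$,*
$$a\Lambda\le2+a\ln(2Na)+\beta\sum_tg_t\tilde h_t,\tag{1}$$
$$\sum_t(\pm\beta g_t-\beta^2)\,\langle u,\psi(p_t)\rangle^2\le s\Lambda\|u\|^2.\tag{2}$$

**Proof.** The $n^2$ vectors $\psi(p)$ do not span $\mathbb R^N$. So both matrices are singular, and $\Lambda\ge0$. Inequality (2) says that $u^{\top}(\Lambda I-M_\pm)u\ge0$.

For (1), let $\Phi=(\mathrm{tr}\,e^{M_+}+\mathrm{tr}\,e^{M_-})/(2N)$, which starts at $1$. The Golden–Thompson inequality states that $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$ for symmetric $X$ and $Y$. For a projection $\Psi$ it gives
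$$\mathrm{tr}\,e^{M+c\Psi}\le\mathrm{tr}\,e^M+(e^c-1)\,\mathrm{tr}(e^M\Psi).$$
We have $\mathrm{tr}(e^M\Psi)\ge0$, and $e^{x-x^2}-1\le x$ for $|x|\le1/2$. So the $t$-th update raises $\Phi$ by at most $\beta g_th_t$. The approximation errors sum to at most $1$, so finally $\Phi\le2+\beta\sum_tg_t\tilde h_t$. Since $e^\Lambda\le2N\Phi$,
$$a\Lambda\le a\ln(2Na)+a\ln(\Phi/a)\le a\ln(2Na)+\Phi.\qquad\Box$$

Fix a concept $C$ and apply Lemma 3.1 to its rectangles. Let $A_j$ be the union of the cells of $\Pi_j$ that lie inside one of these rectangles. Then $C=A_1\cup\cdots\cup A_r$. Split every cell into dyadic rectangles, so that each partition has at most $\tau=O(k^{1+1/r}\ell^2)$ pieces. Let $u_j\in\{0,1\}^N$ indicate the pieces of $A_j$. Then $\|u_j\|^2\le\tau$, and $\langle u_j,\psi(p)\rangle$ is the indicator of $A_j$. Let $u_0$ be the unit vector of the whole square, so that $\langle u_0,\psi(p)\rangle=1$.

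*Part (a).* Take $r=2$. For bits $x$ and $y$ we have $x^2+y^2+(x-y)^2=2(x\vee y)$. Therefore
$$f_C=\langle u_1,\psi\rangle^2+\langle u_2,\psi\rangle^2+\langle u_1-u_2,\psi\rangle^2-\langle u_0,\psi\rangle^2,$$
and the four squares sum to at most $3$. Apply (2) with the sign $+$ to $u_1$, $u_2$ and $u_1-u_2$, and with the sign $-$ to $u_0$. Adding the four inequalities gives, with $a=s(4\tau+1)$,
$$\beta\sum_tg_tf_C(p_t)\le3\beta^2T+a\Lambda.\tag{3}$$
Put $L=2+a\ln(2Na)=O(k^{3/2}\log^5n)$. By (1),
$$\sum_tg_t\big(f_C(p_t)-\tilde h_t\big)\le3\beta T+L/\beta.\tag{4}$$
Every counterexample satisfies $g_t\tilde h_t\le0$. If at most $(1/2-\varepsilon)T$ counterexamples are false for $C$, the left side of (4) is therefore at least $2\varepsilon T$. With $\beta=\varepsilon/3$ we obtain $T\le3L/\varepsilon^2$.

*Part (b).* Let $f^*=2\sum_{j=1}^r\langle u_j,\psi\rangle^2-\langle u_0,\psi\rangle^2$. This function equals $-1$ outside $C$ and lies between $1$ and $2r-1$ on $C$. So $g_tf^*(p_t)\ge1$ for a true counterexample, and $g_tf^*(p_t)\ge1-2r$ for a false one. Let $F$ be the number of false counterexamples. Adding instances of (2) as before gives, with $a=s(2r\tau+1)$,
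$$\beta(T-2rF)\le(2r+1)\beta^2T+a\Lambda.\tag{5}$$
Take $\beta=1/(12r)$. If $F\le T/(4r)$, then (5) and (1) give $\beta T/4\le2+a\ln(2Na)$. Hence $T=O(k^{1+1/r}\log^5n)$.

*Part (c).* Build the partitions and their dyadic pieces once, for the whole list, and use them for every $C_z$. An entry of $u_j(z)$ is then the disjunction of those $z_i$ for which $R_i$ contains a given cell. It depends on at most $\Delta$ variables.

For a fixed dialogue, $M_\pm$ and $\Lambda$ do not depend on $z$. The difference between the two sides of (3), or of (5), is the sum of the slacks of the inequalities used to derive it. These slacks are of three kinds.

1. The slack in (2) is a positive semidefinite quadratic form in the entries of $u(z)$. So it is a sum of squares of polynomials of degree at most $\Delta$.
2. The slack in a bound on $\|u(z)\|^2$ is a nonnegative constant plus one term $1-y^2$ for each entry $y$ that is not identically zero. Each such term is nonnegative and depends on at most $2\Delta$ variables.
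3. The slack in an inequality about a single counterexample $p_t$ is nonnegative and depends only on the variables $z_i$ with $p_t\in R_i$.

A nonnegative function of at most $2\Delta$ Boolean variables is the square of a polynomial of degree at most $2\Delta$. Thus the difference is a sum of squares of the required degree. For (3) it equals
$$2\beta\big(\mathrm{err}(z)-(1/2-\varepsilon)T\big)-(\varepsilon^2T/3-a\Lambda).$$
For (5) it equals $2r\beta\big(\mathrm{err}(z)-T/(4r)\big)$ minus a constant that is at least $\beta T/4-a\Lambda$. By (1), in both cases the subtracted constant is positive once $T$ exceeds the query bound. This gives the certificate, and Theorem 3.2 is proved. □

**Corollary 3.4** *On any sequence of $T$ labeled points, a randomized polynomial time algorithm makes in expectation at most $O(\sqrt{k^{3/2}T\log^5n})$ more mistakes than the best concept in U-$k$-$BOX_n^2$. From $O(\varepsilon^{-2}k^{3/2}\log^5n)$ independent examples of any distribution on labeled points, one can compute in polynomial time a hypothesis whose expected error exceeds that of the best concept by at most $\varepsilon$.*

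**Proof.** Given $p$, let $y$ be the value $\tilde h(p)$ clipped to the range from $-1$ to $1$. Predict "positive" with probability $(1+y)/2$. If the label is $g$, the probability of a mistake is $(1-gy)/2$. Update only if $g\tilde h(p)<1$.

In a round with an update, $gy\ge g\tilde h(p)$. In any other round, $gy=1\ge gf_C(p)$. So by (4), the expected number of extra mistakes is at most $(3\beta T+L/\beta)/2$. Take $\beta$ of order $\sqrt{L/T}$. If $T\le L$ the claim is trivial.

For the second statement, run this predictor on the sample and choose a round uniformly at random. Output $\{p:\tilde h(p)>\theta\}$, where $\tilde h$ is the score at the start of that round and $\theta$ is uniform between $-1$ and $1$. The expected error of this hypothesis is the expected number of mistakes divided by $T$. □

## 4 A Matching Lower Bound

Consider $q$ partitions of a square. We call their members *cells*, and regard cells of different partitions as different. Every point then has exactly $q$ cells. The *overlap* of a finite family $W$ of points is
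$$\mathrm{ov}(W)=q|W|-(\text{the number of cells that meet }W).$$
A family is *$(w,\lambda)$-sparse* if $\mathrm{ov}(W)\le\lambda(|W|-1)$ for every nonempty subfamily $W$ with $|W|\le w$. If $\lambda<q$ and $w\ge2$, its points are distinct.

Suppose that the square is divided into a grid of congruent rectangles. The *fan of base $B$* over this grid consists of $q$ partitions, called layers. For $0\le j<q$, layer $j$ cuts each rectangle of the grid into $B^j$ equal columns and $B^{q-1-j}$ equal rows. All layers have the same number $K$ of cells. For $j\le j'$, a cell of layer $j$ and a cell of layer $j'$ have at most a fraction $K^{-1}B^{-(j'-j)}$ of the square in common.

**Theorem 4.1** *For every $q\ge3$ there is a $c>0$ with the following property. For all large $k$ and all $n\ge k$, there is a list of $k$ rectangles of ply $q$ for which every learner certified in degree $k^c$ at the rate $1/2-2^{-q-1}$ needs*
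$$\Omega\big(k^{\frac32-\frac3{4(q-1)}}\big)$$
*equivalence and membership queries.*

On these lists, L-NOISY is certified in the constant degree $2q$. Since $q$ is arbitrary, the exponent $3/2$ of Theorem 3.2(a) cannot be lowered for certified learners, whatever the dependence on $\varepsilon$.

**Proof.** We first find a large sparse set in a fan, and then show that sparse sets are free.

**Lemma 4.2** *Fix $q\ge3$ and $1\le\lambda<q$. In a fan of base $B$ with $K$ cells per layer, draw $m\le KB^{\lambda-9/8}$ points independently and uniformly. After deleting an expected $o(m)$ of them, as $B\to\infty$, the remaining family is $(B^{1/32},\lambda)$-sparse.*

**Proof.** Join two drawn points if they share a cell. Call a subfamily $W$ *bad* if it is connected, $|W|\le B^{1/32}$, and $\mathrm{ov}(W)>\lambda(|W|-1)$. Overlap is additive over connected components. So it suffices to delete all points of bad subfamilies.

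A bad subfamily has $T\ge2$ points. Order them so that every point after the first shares a cell with an earlier one. Let $s_i\ge1$ be the number of cells of the $i$-th point that contain an earlier point. Then $\sum_{i=2}^Ts_i=\mathrm{ov}(W)$, and hence
$$\sum_{i=2}^T(s_i-1)>(\lambda-1)(T-1).$$

Fix an ordered choice of $T$ draws and the numbers $s_i$, and condition on the first $i-1$ points. The $i$-th point must lie in two cells of earlier points whose layers differ by at least $s_i-1$. (If $s_i=1$, the two cells may coincide.) There are at most $(qT)^2$ such pairs of cells. So this event has probability at most $(qT)^2K^{-1}B^{-(s_i-1)}$.

There are at most $m^T$ ordered choices and at most $q^{T-1}$ sequences $(s_i)$. The expected number of bad subfamilies of size $T$ is therefore at most
$$m\left(\frac{mq^3T^2}{KB^{\lambda-1}}\right)^{T-1}\le m\,\big(q^3B^{-1/16}\big)^{T-1}.$$
Multiplying by $T$ and summing over $T\ge2$ gives $o(m)$. □

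The next lemma is the Grigoriev–Schoenebeck construction. We include the proof because we need the exact distribution at each point.

**Lemma 4.3** *Let $S$ be $(w,t/2-1/8)$-sparse for $q$ partitions, where $w\ge4$ and $3\le t\le q$. Give each cell $c$ a variable $v_c\in\mathbb F_2^r$. For each $p\in S$, let $A_p$ be an affine subspace of $(\mathbb F_2^r)^q$ whose projection to any $t-1$ of the $q$ coordinates is onto. Then there is a linear functional $\tilde E$ on the real functions of $v$, with $\tilde E[1]=1$, such that:*

*(i) $\tilde E[\sigma^2]\ge0$ if $\sigma$ is a linear combination of functions that each depend on at most $w/32$ cells;*

*(ii) on a function of the $q$ cells of a point $p\in S$, $\tilde E$ is the average over $A_p$.*

**Proof.** A *form* is an affine function from the variables to $\mathbb F_2$. It is *valid* for $p$ if it depends only on the cells of $p$ and vanishes on $A_p$. A nonzero valid form depends on at least $t$ cells. A *derivation* of size $|W|$ is a sum $\sum_{p\in W}\varphi_p$, where $W\subseteq S$ and each $\varphi_p$ is nonzero and valid for $p$.

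Consider a derivation with $1\le|W|\le w$. Let $u$ be the number of cells that occur in exactly one $\varphi_p$. The sum depends on all these cells. A cell that occurs in $i\ge2$ of the forms contributes at least $i-1\ge i/2$ to the overlap. Hence $\mathrm{ov}(W)\ge(t|W|-u)/2$. This has two consequences.

(A) *The sum depends on at least $|W|/4$ cells.* Indeed, sparsity gives $\mathrm{ov}(W)\le(t/2-1/8)|W|$, so $u\ge|W|/4$.

(B) *If $|W|+1\le w$ and $p\in S\setminus W$, the sum depends on a cell that is not a cell of $p$.* Otherwise $\mathrm{ov}(W\cup\{p\})\ge\mathrm{ov}(W)+u\ge t|W|/2$, which contradicts sparsity.

Let $Z$ be the set of forms with a derivation of size at most $w/4$. It contains $0$, by the empty derivation. The sum of two members of $Z$ has a derivation of size at most $w/2$. By (A), this sum is never the constant $1$, and it belongs to $Z$ if it depends on at most $w/16$ cells.

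The functions $(-1)^\varphi$ with $\varphi$ linear form a basis of the real functions of $v$. We may therefore define $\tilde E$ consistently by
$$\tilde E[(-1)^\varphi]=\begin{cases}1&\text{if }\varphi\in Z,\\-1&\text{if }\varphi+1\in Z,\\0&\text{otherwise.}\end{cases}$$

For (i), consider the linear forms that depend on at most $w/32$ cells. Write $\varphi\sim\varphi'$ if $\varphi+\varphi'$ or $\varphi+\varphi'+1$ lies in $Z$. By the closure property of $Z$ just proved, this is an equivalence relation. Choose a representative $\varphi_0$ in each class, and put $\epsilon_\varphi=\tilde E[(-1)^{\varphi+\varphi_0}]$. The same closure property shows that $\tilde E[(-1)^{\varphi+\varphi'}]$ equals $\epsilon_\varphi\epsilon_{\varphi'}$ if $\varphi\sim\varphi'$. Otherwise it is $0$. So for $\sigma=\sum_\varphi a_\varphi(-1)^\varphi$,
$$\tilde E[\sigma^2]=\sum_{\text{classes}}\Big(\sum_{\varphi\text{ in the class}}a_\varphi\epsilon_\varphi\Big)^2\ge0.$$

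For (ii), let $\varphi\in Z$ depend only on the cells of $p$. Remove the term of $p$, if there is one, from its derivation. By (B) nothing remains, so $\varphi$ is valid for $p$. Conversely, every valid form lies in $Z$. The average of $(-1)^\varphi$ over $A_p$ is $1$ if $\varphi$ is valid, $-1$ if $\varphi+1$ is valid, and $0$ otherwise. This agrees with $\tilde E$. □

**Lemma 4.4** *Let $q\ge3$ and $w\ge4$. If $S$ is $(w,q/2-1/8)$-sparse for $q$ partitions, then $S$ is $(1/2-2^{-q-1},\,w/32)$-free for the list of all their cells.*

**Proof.** Fix a labeling. Apply Lemma 4.3 with $r=1$, $t=q$ and $z_c=v_c$. Let $A_p$ consist of the vectors of odd weight if $p$ is positive, and of even weight if $p$ is negative. Then $\tilde E[\chi_p]$ is $1$ at positive points and $1-2^{1-q}$ at negative points.

Let $\theta=1/(2-2^{1-q})$. Mix $\tilde E$, with weight $\theta$, and evaluation at $z=0$, with weight $1-\theta$. The two values become $\theta$ and $1-\theta$. Finally, $\theta\ge1/2+2^{-q-1}$. □

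Now take the largest $B$ with $qB^{q-1}\le k$, and let $K=B^{q-1}$. Use the fan of base $B$ over the single rectangle $[1,K]^2$, and pad the list of its cells with empty rectangles. Lemma 4.2, with $\lambda=q/2-1/8$, gives a $(B^{1/32},\lambda)$-sparse set $S$ of size
$$\Omega\big(KB^{q/2-5/4}\big)=\Omega\big(k^{\frac32-\frac3{4(q-1)}}\big).$$
Theorem 4.1 follows from Lemma 4.4 and Proposition 2.1. □

The same set $S$ bears on learners without certificates. Let $Y_\mu$ be the following random labeling of $S$. Give every cell an independent uniform bit $v_c$. Call a point positive if its $q$ bits have odd sum. Then flip each label independently with probability $\mu$. By (A), any $\lfloor B^{1/32}\rfloor$ of these labels are independent and uniform. So no polynomial of that degree in the labels has different means under $Y_\mu$ and under a uniform labeling.

**Proposition 4.5** *Let $\mu>0$ be small enough in terms of $q$. Suppose that a deterministic polynomial time learner, with hypotheses that can be evaluated in polynomial time, tolerates the rate $1/2-2^{-q-2}$ on U-$k$-$BOX_n^2$ with $Q\le|S|/10-1$ queries. Then a polynomial time test, given $S$, distinguishes $Y_\mu$ from a uniform labeling with advantage at least $0.9$.*

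**Proof.** The test simulates the learner, taking the positive points of $S$ as $G$. A membership query reads at most one label. For an equivalence query, the test scans the unread points of $S$ in a fixed order until it finds a counterexample. It rejects if the $j$-th counterexample, when needed, is not among the first $10j$ scanned points. It accepts once $Q+1$ queries have been answered. It reads at most $10(Q+1)\le|S|$ labels.

Under a uniform labeling, each scanned point is a counterexample with probability $1/2$, independently of the past. By Hoeffding's inequality, the test rejects with probability at most $\sum_{j\ge1}e^{-3.2j}<0.05$.

Under $Y_\mu$, fix $v$ and choose a random concept as follows. With probability $1-\theta$ take the empty set. Otherwise choose a uniform vector $a\in\mathbb F_2^q$ of even weight, and take from each layer $j$ the cells with $v_c\ne a_j$. This concept disagrees with each unflipped label with probability $1-\theta\le1/2-2^{-q-1}$.

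Suppose that the test accepts after $T$ counterexamples. By the tolerance of the learner and averaging over the random concept, more than $2^{-q-2}T$ of the counterexamples are flipped. They lie among the first $10T$ scanned points, whose flips are independent. So the test accepts with probability at most $\sum_{T\ge1}(2^{10}\mu^{2^{-q-2}})^T$. This is below $0.05$ for small $\mu$. □

## 5 A Lower Bound for Every Noise Rate

Theorem 4.1 uses noise rates close to $1/2$. To reach small rates we nest fans inside one another. At a positive point, a chain of nested cells will almost always survive to the last level. At a negative point, the chains will die out like a critical branching process.

**Theorem 5.1** *For every $0<\eta<1/2$ there are $\gamma,c>0$ and $\Delta$ with the following property. For all large $k$ and all $n\ge k$, there is a list of $k$ rectangles of ply $\Delta$ for which every learner certified in degree $k^c$ at the rate $\eta$ needs $\Omega(k^{1+\gamma})$ queries.*

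**Proof.** Let $d=\lceil4/\eta\rceil$, and let $q\ge d/\eta$ be a power of $2$. For a large integer $B$, put
$$B_d=B,\qquad B_i=B_{i+1}^{4q}\quad(1\le i<d),\qquad K_i=(B_1\cdots B_i)^{q-1}.$$
Take the complete $q$-ary tree of depth $d$, and assign a partition of $[1,K_d]^2$ to every node. The root gets the partition with one cell. The children of a node of depth $i-1$ get the $q$ layers of the fan of base $B_i$ over that node's partition. A partition at depth $i$ has $K_i$ cells.

Our list consists of the cells of the partitions at the leaves. It has length $q^dK_d$ and ply $\Delta=q^d$. Choose the largest $B$ for which this length is at most $k$, and pad the list as before.

Draw $m=\lfloor K_dB^{1/4}\rfloor$ independent uniform points. Since
$$K_{i+1}B_{i+1}^{1/4}=K_iB_{i+1}^{q-3/4}\le K_iB_i^{1/4},$$
we have $m\le K_iB_i^{1/4}$ for every $i$. So Lemma 4.2, with $\lambda=11/8$, applies to each of the constantly many fans. Hence some set $S$ of at least $m/2$ points is $(B^{1/32},11/8)$-sparse for all the fans at once. As $K_d\le B^{(4q)^d/4}$, we have $|S|=\Omega(k^{1+\gamma})$ with $\gamma=(4q)^{-d}$.

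It remains to show that $S$ is $(\eta,D)$-free with $D=B^{1/32}/32$. Fix a labeling. Give every cell of every non-root node a variable in the field $\mathbb F_q$, viewed as a vector space over $\mathbb F_2$. Index the layers of each fan by the elements of $\mathbb F_q$. Put
$$A_p=\{(a+bj)_{j\in\mathbb F_q}:a,b\in\mathbb F_q\}\ \text{ if $p$ is positive},\qquad A_p=\mathbb F_q^{\,q}\ \text{ if $p$ is negative}.$$
Both subspaces project onto any two coordinates. Apply Lemma 4.3 with $t=3$ to each fan. Different fans have disjoint sets of variables, so we can let $\tilde E$ be the tensor product of the resulting functionals.

A leaf cell $c$ lies in one cell of each of the $d$ non-root nodes on its path. Set $z_c=1$ exactly when the variables of these $d$ cells are all zero. Then $z_c$ depends on at most one cell in each fan. A polynomial of degree at most $D$ in $z$ therefore lies in the tensor product of the spaces in Lemma 4.3(i). A tensor product of positive semidefinite bilinear forms is positive semidefinite. Hence $\tilde E$ induces a pseudo-expectation of degree $D$ on the functions of $z$.

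By Lemma 4.3(ii), $\tilde E[\chi_p]$ is the following probability. Independently for each internal node, assign a uniform member of $A_p$ to its children. Then $\tilde E[\chi_p]$ is the probability that some path from the root to a leaf carries only zeros.

If $p$ is positive, a member of $A_p$ has a zero entry whenever $b\ne0$. Following zero entries down the tree gives $\tilde E[\chi_p]\ge1-d/q\ge1-\eta$.

If $p$ is negative, then $\tilde E[\chi_p]=\rho_d$, where $\rho_0=1$ and $\rho_{i+1}=1-(1-\rho_i/q)^q$. By inclusion–exclusion,
$$\rho_{i+1}\le\rho_i-\binom q2\frac{\rho_i^2}{q^2}+\binom q3\frac{\rho_i^3}{q^3}\le\rho_i-\frac{\rho_i^2}4.$$
Thus $1/\rho_{i+1}\ge1/\rho_i+1/4$, and so $\rho_d\le4/d\le\eta$. Proposition 2.1 now gives the theorem. □

## 6 Unions of Intersections of Halfplanes

The saving from $k^2$ to $k^{3/2}$ depends on the sides being axis-parallel.

**Theorem 6.1** *For every $0<\delta<1$ there are $q$ and $c>0$ with the following property. For all large $k$ and all $n\ge k$, there is a list of $k$ intersections of two halfplanes, of ply $q$, for which every learner certified in degree $k^c$ at the rate $1/2-2^{-q-1}$ needs $\Omega(k^{2-\delta})$ queries.*

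**Proof.** Choose $q\ge3$ so large that $\lceil q/3\rceil$ independent trials with success probability $\delta/8$ give fewer than two successes with probability at most $\delta/8$. Let $K=\lfloor k/q^2\rfloor$. For $0\le j<q$, partition $[1,K]^2$ by the lines on which $x+jy$ is constant. This uses at most $k$ lines, and each line is an intersection of two closed halfplanes. Pad the list with empty intersections.

Put $\lambda=q/2-1/8$ and $w=K^{\delta/8}$. Let $W$ be a set of $T\le w$ grid points that is minimal among the nonempty sets with $\mathrm{ov}(W)>\lambda(|W|-1)$. Removing a point lowers the overlap by the number of its lines that contain another point of $W$. By minimality this number exceeds $\lambda\ge q/3$. So each point of $W$ has at least $\lceil q/3\rceil$ neighbors in $W$, lying on different lines through it.

Mark each point of $W$ independently with probability $\delta/8$. Call a point a *seed* if it is marked, or if fewer than two of its chosen neighbors are marked. The expected number of seeds is at most $\delta T/4$, so some marking has at most that many. Every other point of $W$ is the intersection of two lines through seeds. Listing the seeds first shows that there are at most $T\,K^{\delta T/2}(qT)^{2T}$ minimal sets of size $T$.

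Put each grid point into $S$ independently with probability $K^{-\delta}$. The probability that $S$ contains a minimal set of size at most $w$ is at most
$$\sum_{T\ge2}T\,\big(q^2w^2K^{-\delta/2}\big)^T=o(1).$$
With high probability, also $|S|\ge K^{2-\delta}/2$. So there is a $(w,\lambda)$-sparse set of this size. Lemma 4.4 and Proposition 2.1 give the theorem. □

**Remark.** For a learner that knows the list, the exponent $2$ is attained. The boundary lines cut the plane into $O(k^2)$ faces, on each of which every $C_z$ is constant. The learner predicts one label per face and reverses it at each counterexample there. The labels received in a face alternate, so all but $O(k^2)$ counterexamples fall into pairs in which exactly one is false.

## 7 Concluding Remarks

Without noise, polynomial time learning of unions of $k$ rectangles in the plane takes a number of queries linear in $k$. We have shown that about $k^{3/2}$ queries suffice at every noise rate below $1/2$. For certified learners on lists of bounded ply, the exponent exceeds $1$ at every positive rate $\eta$. It tends to $1$ as $\eta\to0$ and to $3/2$ as $\eta\to1/2$. We do not know its exact value at any fixed rate $0<\eta<1/2$.

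The main open problem is to remove the word "certified". We conjecture that $Y_\mu$ is pseudorandom for the random sets of section 4. By Proposition 4.5, the exponent $3/2$ would then be optimal for all deterministic polynomial time learners. We have not derived this conjecture from a standard assumption. Expansion alone would not justify it, since noisy parity is easy on some algebraically constructed expanders [BLRS, HS].

Our algorithm extends to any fixed dimension $d$. Given $k$ boxes, Overmars and Yap [OY] partition space into $O(k^{d/2})$ box-shaped cells. Each cell is partly covered by $O(\sqrt k)$ of the boxes, and each of these restricts only one coordinate within the cell. For even $d$, cut every cell along these boxes, once in the first $d/2$ coordinates and once in the others. This gives two partitions with $O(k^{3d/4})$ cells each, and the proof of Theorem 3.2(a) then gives the exponent $3d/4$. Determining the correct exponent for $d\ge3$ remains open.
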